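\documentclass[11pt]{article}
\usepackage{amsmath, amssymb}

\newcommand{\qed}{\rule{7pt}{7pt}}
\newcommand{\proofof}[1]{\smallskip\par\noindent{\sl Proof of #1}:\enspace}
\newenvironment{proof}{\noindent {\it Proof\/}:}{\qed\medskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\SAT}{\mathrm{SAT}}
\newcommand{\UNSAT}{\mathrm{UNSAT}}
\newcommand{\LP}{\mathrm{LP}}

\begin{document}

\title{On the Randomized Greedy Algorithm for MAX SAT:\\ A Proof by the Union Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The randomized greedy algorithm of Van Zuylen and of Buchbinder, Feldman, Naor, and Schwartz is a $\frac34$-approximation algorithm in expectation for MAX SAT with nonnegative weights, under any fixed ordering of the variables. The analysis by Poloczek, Williamson, and Van Zuylen transforms an optimal assignment into the algorithm's assignment one variable at a time, and bounds the loss from each change. We replace this hybrid argument by one union bound, applied to the clauses that are still undecided when their last variable is reached. Since the union bound is the constraint of the standard linear programming relaxation, the same proof compares the algorithm with the LP optimum. It also gives the known guarantees for deterministic LP rounding and for the deterministic two-pass algorithm.
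\end{abstract}

\section{Introduction}

An instance of the maximum satisfiability problem (MAX SAT) consists of boolean variables $x_1,\ldots,x_n$ and clauses $C_1,\ldots,C_m$. Each clause $C_j$ is a nonempty disjunction of literals and has a weight $w_j\geq 0$. We seek a truth assignment for which the satisfied clauses have the largest possible total weight, denoted $\OPT$. A randomized $\alpha$-approximation algorithm runs in polynomial time and satisfies weight at least $\alpha\cdot\OPT$ in expectation.

The first $\frac34$-approximation algorithms, due to Yannakakis \cite{Yannakakis94} and to Goemans and Williamson \cite{GoemansW94}, rely on linear programming. Poloczek and Schnitger \cite{PoloczekS11} obtained the same ratio with one randomized pass through the variables. Van Zuylen \cite{VanZuylen11} found a simpler rule for the probabilities, and Buchbinder, Feldman, Naor, and Schwartz \cite{BuchbinderFNS15} derived a rule from their work on submodular maximization. Poloczek, Williamson, and Van Zuylen \cite{PoloczekWZ13} proved that these last two rules coincide, simplified the analysis, and adapted it to deterministic LP rounding. Their later paper with Schnitger \cite{PoloczekSWZ17} adds a deterministic two-pass algorithm. Lalani \cite{Lalani26} recently showed that no randomized online algorithm beats $\frac34$ under an adversarial ordering, even if it sees in full the clauses containing each arriving variable.

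The simplest analysis of the algorithm that we know is the one in \cite{PoloczekWZ13}. Like those in \cite{PoloczekS11,BuchbinderFNS15}, it uses a sequence of hybrid assignments $\OPT_0,\ldots,\OPT_n$, where $\OPT_i$ follows the algorithm on the first $i$ variables and an optimal assignment on the rest. Its main work is to bound the effect of flipping a variable in a hybrid. For LP rounding, this work is done a second time with fractional hybrids.

This note proves the main theorem of \cite{PoloczekWZ13} (Theorem 3.3 there), for the same algorithm, without hybrids or flips. The idea is to wait until the run is over, and then to call a clause {\em critical} if it was still undecided when its last variable was reached. We overestimate the weight of an arbitrary assignment by granting it every noncritical clause and counting each critical clause once for every true literal in it. For the algorithm's own assignment this estimate is exact, because that assignment satisfies every noncritical clause and has at most one true literal in each critical one. The estimate is also linear, so two assignments can be compared by subtracting coefficients. Those coefficients are bounded by the very quantities that the algorithm computes.

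The new ingredient is this linear estimate, which can be read as dual fitting (see, e.g., \cite{JainMMSV03}), although we need no duality theory. The rest is inherited. Identity (\ref{eq:sum}) and the calculation in Lemma \ref{lem:coin} come from \cite{BuchbinderFNS15,PoloczekWZ13}. The inequality in Lemma \ref{lem:main} is implicit in \cite{PoloczekWZ13}, as the sum of the bounds on the individual flips; we contribute its direct proof. Roughgarden and Wang \cite{RoughgardenW18} also separate a deterministic account of missed gains from the random choices, in the setting of submodular maximization, where they establish it with hybrids.

After fixing notation in Section \ref{sec:notation}, we give the whole proof in Section \ref{sec:alg}. Sections \ref{sec:lp} and \ref{sec:twopass}, which the main theorem does not need, apply it to the two deterministic algorithms. Section \ref{sec:conc} closes with a question.

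\section{Notation}
\label{sec:notation}

The variables are processed in an arbitrary fixed order $x_1,\ldots,x_n$. We regard a clause as a set of literals, and its {\em last variable} is the one of largest index. We write an assignment as the list $S=(s_1,\ldots,s_n)$ of its true literals, where $s_i\in\{x_i,\bar x_i\}$. The weight that it satisfies is $w(S)$, and $W=\sum_j w_j$.

The remaining definitions are relative to $S$. A clause is {\em undecided at step $i$} if it contains none of $s_1,\ldots,s_{i-1}$ and its last variable has index at least $i$. For $\ell\in\{x_i,\bar x_i\}$, consider the effect on these clauses of making $\ell$ true. Those that contain $\ell$ become satisfied; let $\SAT(\ell)$ be their weight. Those that have last variable $x_i$ and do not contain $\ell$ become unsatisfied; let $\UNSAT(\ell)$ be their weight. The {\em gain} and the {\em regret} of $\ell$ are
$$g(\ell)=\SAT(\ell)-\UNSAT(\ell), \qquad
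r(\ell)=\begin{cases} 0 & \mbox{if } \ell=s_i,\\ g(\ell) & \mbox{if } \ell\neq s_i.\end{cases}$$
As $s_1,\ldots,s_n$ are made true in turn, each clause becomes satisfied or unsatisfied exactly once, so
\begin{equation}\label{eq:sum}
\sum_{i=1}^n g(s_i)=w(S)-(W-w(S))=2w(S)-W.
\end{equation}

\section{The Algorithm and its Analysis}
\label{sec:alg}

At step $i$ the algorithm computes $t_i=g(x_i)$ and $f_i=g(\bar x_i)$, which depend only on $s_1,\ldots,s_{i-1}$. We have $t_i+f_i\geq 0$, since a clause counted in $\UNSAT(\ell)$ is also counted in $\SAT(\bar\ell)$. When both gains are positive, the algorithm chooses $s_i=x_i$ with probability $t_i/(t_i+f_i)$ and $s_i=\bar x_i$ with the remaining probability. Otherwise it rejects a literal whose gain is at most zero and chooses the other one. This is the algorithm of \cite{PoloczekWZ13}; our $t_i$ and $f_i$ are twice the values used there, which affects none of the choices.

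\begin{lemma}\label{lem:coin}
Fix any $s_1,\ldots,s_{i-1}$ and let the algorithm choose $s_i$. For each $\ell\in\{x_i,\bar x_i\}$,
$$E[r(\ell)]\leq \tfrac12 E[g(s_i)].$$
\end{lemma}

\begin{proof}
If both gains are positive, then for either literal
$$E[r(\ell)]=\frac{t_if_i}{t_i+f_i}\leq\frac12\cdot\frac{t_i^2+f_i^2}{t_i+f_i}=\tfrac12E[g(s_i)].$$
Otherwise $r(\ell)\leq 0\leq g(s_i)$, because the rejected gain is at most zero and $t_i+f_i\geq0$.
\end{proof}

The second lemma involves no randomness, and holds however $S$ was chosen.

\begin{lemma}\label{lem:main}
For any assignments $S$ and $A=(a_1,\ldots,a_n)$, with regrets taken relative to $S$,
$$w(A)\leq w(S)+\sum_{i=1}^n r(a_i).$$
\end{lemma}

We first deduce the main theorem.

\begin{theorem}\label{thm:34}
The assignment $S$ produced by the algorithm satisfies
$$E[w(S)]\geq \tfrac12\OPT+\tfrac14W\geq\tfrac34\OPT.$$
\end{theorem}

\begin{proof}
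Fix an optimal assignment $A$. By Lemma \ref{lem:main}, Lemma \ref{lem:coin} (averaged over the earlier choices), and (\ref{eq:sum}),
$$\OPT-E[w(S)]\leq\sum_{i=1}^n E[r(a_i)]\leq\frac12\sum_{i=1}^nE[g(s_i)]=E[w(S)]-\tfrac12W.$$
Now rearrange and use $W\geq\OPT$.
\end{proof}

It remains to apply the union bound.

\proofof{Lemma \ref{lem:main}}
A clause with last variable $x_k$ is {\em critical} if it contains none of $s_1,\ldots,s_{k-1}$. Let $c(\ell)$ be the weight of the critical clauses that contain $\ell$, and let $N$ be the weight of the noncritical clauses. By the union bound,
\begin{equation}\label{eq:union}
w(A)\leq N+\sum_{i=1}^n c(a_i).
\end{equation}
Every noncritical clause is satisfied by $S$, and a critical clause contains at most one literal of $S$, so
\begin{equation}\label{eq:exact}
w(S)= N+\sum_{i=1}^n c(s_i).
\end{equation}
Subtracting, we need only check that for $\ell\in\{x_i,\bar x_i\}$,
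\begin{equation}\label{eq:coef}
c(\ell)-c(s_i)\leq r(\ell).
\end{equation}
If $\ell=s_i$, both sides are zero. Otherwise $c(\ell)\leq\SAT(\ell)$, because a critical clause containing $\ell$ is undecided at step $i$; and $c(s_i)\geq\UNSAT(\ell)$, because a clause counted in $\UNSAT(\ell)$ is critical and contains $s_i$.
\qed

\section{Deterministic LP Rounding}
\label{sec:lp}

The standard LP relaxation has a variable $y(\ell)\geq0$ for each literal and a variable $z_j\geq 0$ for each clause. It maximizes $\sum_j w_jz_j$ subject to
$$y(x_i)+y(\bar x_i)=1,\qquad z_j\leq 1,\qquad z_j\leq\sum_{\ell\in C_j}y(\ell)$$
for all $i$ and $j$. Fix an optimal solution $(y,z)$. Its value $\OPT_{\LP}$ lies between $\OPT$ and $W$. The role of $r(a_i)$ is now played by the average
$$R_i=y(x_i)\,r(x_i)+y(\bar x_i)\,r(\bar x_i).$$

\begin{lemma}\label{lem:lp}
If a random or deterministic assignment $S$ satisfies $E[R_i]\leq\frac12E[g(s_i)]$ for all $i$, then
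$$E[w(S)]\geq\tfrac12\OPT_{\LP}+\tfrac14W\geq\tfrac34\OPT_{\LP}.$$
\end{lemma}

\begin{proof}
Use $z_j\leq1$ for the noncritical clauses and $z_j\leq\sum_{\ell\in C_j}y(\ell)$ for the critical ones. Together with (\ref{eq:coef}) and (\ref{eq:exact}), this gives
$$\OPT_{\LP}\leq N+\sum_{\ell}y(\ell)c(\ell)\leq N+\sum_{i=1}^n\bigl(c(s_i)+R_i\bigr)=w(S)+\sum_{i=1}^nR_i.$$
By the hypothesis and (\ref{eq:sum}), the expectation of the right-hand side is at most $2E[w(S)]-\frac12W$.
\end{proof}

The randomized algorithm meets the hypothesis by Lemma \ref{lem:coin}, so Theorem \ref{thm:34} holds with $\OPT_{\LP}$ in place of $\OPT$.

If $y$ is known, we can instead use a deterministic rule: choose $s_i=x_i$ if $y(\bar x_i)f_i\leq\frac12t_i$, and $s_i=\bar x_i$ otherwise. This is a variant of the rounding rules in \cite{VanZuylen11} and \cite[Section 4]{PoloczekWZ13}, and it has the guarantee proved in the latter.

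\begin{theorem}
Given an optimal LP solution, the deterministic rule produces an assignment $S$ with $w(S)\geq\frac12\OPT_{\LP}+\frac14W$.
\end{theorem}

\begin{proof}
Whatever the earlier choices, Lemma \ref{lem:coin} shows that the randomized choice of $s_i$ satisfies $R_i\leq\frac12g(s_i)$ in expectation. Hence one of the two choices satisfies this inequality outright. The rule tests it for $s_i=x_i$, and takes the other choice if it fails. Thus Lemma \ref{lem:lp} applies.
\end{proof}

\section{The Two-Pass Algorithm}
\label{sec:twopass}

The two-pass method of Poloczek, Schnitger, Williamson, and Van Zuylen \cite{PoloczekSWZ17} uses neither randomness nor an LP solution. Its first pass computes numbers $p_1,\ldots,p_n$ that describe a random assignment $S$, in which $s_i=x_i$ with probability $p_i$ independently for each $i$. Given $p_1,\ldots,p_{i-1}$, it computes $T_i=E[t_i]$ and $F_i=E[f_i]$. This can be done clause by clause, since the probability that a clause contains none of $s_1,\ldots,s_{i-1}$ is a product. It then takes $p_i$ from the rule of Section \ref{sec:alg}, applied to $T_i,F_i$ in place of $t_i,f_i$. The second pass is the method of conditional expectations: as $E[w(S)]$ is affine in each $p_i$, these numbers can be moved to $0$ or $1$ in turn without decreasing it.

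\begin{theorem}
The two-pass algorithm produces an assignment of weight at least $\frac12\OPT_{\LP}+\frac14W$.
\end{theorem}

\begin{proof}
In the random assignment described by the first pass, $s_i$ is independent of $(t_i,f_i)$. Therefore
$$E[r(x_i)]=(1-p_i)T_i,\qquad E[r(\bar x_i)]=p_iF_i,\qquad E[g(s_i)]=p_iT_i+(1-p_i)F_i.$$
Since $T_i+F_i\geq0$, the calculation of Lemma \ref{lem:coin} shows that each of the first two quantities is at most half of the third. So Lemma \ref{lem:lp} applies to $S$, and the second pass returns an assignment of weight at least $E[w(S)]$.
\end{proof}

\section{Conclusions}
\label{sec:conc}

All three guarantees follow from a single linear upper bound on the objective that is exact at $S$. Our construction of this bound uses the fact that the objective is a sum of clause weights. The hybrid argument of Buchbinder et al.\ \cite{BuchbinderFNS15} also covers the more general problem in which the objective is a normalized monotone submodular function of the set of satisfied clauses. We leave open whether critical clauses give an equally direct proof for that problem.

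\begin{thebibliography}{99}

\bibitem{BuchbinderFNS15}
N.~Buchbinder, M.~Feldman, J.~Naor, and R.~Schwartz.
\newblock A tight linear time (1/2)-approximation for unconstrained submodular maximization.
\newblock {\em SIAM Journal on Computing}, 44:1384--1402, 2015.
\newblock Preliminary version in FOCS 2012.

\bibitem{GoemansW94}
M.~X. Goemans and D.~P. Williamson.
\newblock New 3/4-approximation algorithms for the maximum satisfiability problem.
\newblock {\em SIAM Journal on Discrete Mathematics}, 7:656--666, 1994.

\bibitem{JainMMSV03}
K.~Jain, M.~Mahdian, E.~Markakis, A.~Saberi, and V.~V. Vazirani.
\newblock Greedy facility location algorithms analyzed using dual fitting with factor-revealing LP.
\newblock {\em Journal of the ACM}, 50:795--824, 2003.

\bibitem{Lalani26}
A.~K. Lalani.
\newblock Randomized online MAX-SAT cannot beat 3/4 even with full clause information.
\newblock arXiv:2612.03234, 2026.

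\bibitem{PoloczekS11}
M.~Poloczek and G.~Schnitger.
\newblock Randomized variants of Johnson's algorithm for MAX SAT.
\newblock In {\em Proceedings of the 22nd Annual ACM-SIAM Symposium on Discrete Algorithms}, pages 656--663, 2011.

\bibitem{PoloczekSWZ17}
M.~Poloczek, G.~Schnitger, D.~P. Williamson, and A.~van Zuylen.
\newblock Greedy algorithms for the maximum satisfiability problem: Simple algorithms and inapproximability bounds.
\newblock {\em SIAM Journal on Computing}, 46:1029--1061, 2017.

\bibitem{PoloczekWZ13}
M.~Poloczek, D.~P. Williamson, and A.~van Zuylen.
\newblock On some recent MAX SAT approximation algorithms.
\newblock arXiv:1308.3405, 2013.

\bibitem{RoughgardenW18}
T.~Roughgarden and J.~R. Wang.
\newblock An optimal algorithm for online unconstrained submodular maximization.
\newblock arXiv:1806.03349, 2018.

\bibitem{VanZuylen11}
A.~van Zuylen.
\newblock Simpler 3/4-approximation algorithms for MAX SAT.
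\newblock In {\em Approximation and Online Algorithms (WAOA 2011)}, volume 7164 of {\em Lecture Notes in Computer Science}, pages 188--197. Springer, 2012.

\bibitem{Yannakakis94}
M.~Yannakakis.
\newblock On the approximation of maximum satisfiability.
\newblock {\em Journal of Algorithms}, 17:475--502, 1994.

\end{thebibliography}

\end{document}
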